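# Optimal precision of A/B experiments using sampled trigger intensity

Claude

*Autonomous unpublished manuscript*

## Abstract

In many A/B experiments the treatment changes the output only on some observations, the *triggers*. Knowing each product's share of triggers sharpens the estimated treatment effect, but every observation is costly to inspect. Das, Lee and Sinha inspect $m$ observations per product and bound the bias and the excess variance of their estimate by terms of order $1/m$. We determine the best use of this budget. For every $m>0$ we give a method that is exactly unbiased at every sample size and attains, in large samples, the smallest variance possible for any unbiased method, however adaptively it inspects. For Gaussian noise and a smooth intensity distribution we find the sharp constant in the $1/m$ excess variance and attain it with an explicit two-stage rule. Biased methods cannot improve this constant in local minimax risk. It is smaller, by a factor that can be arbitrarily large, than the best constant available when all products are inspected equally often.

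## 1 Introduction

An A/B experiment compares a treatment model with a control model. The two often agree on most observations, and only the remaining *trigger* observations carry a treatment effect [2]. A product's share of triggers, its *trigger intensity*, is therefore a useful regressor. It is also expensive, because learning the status of an observation means running the other model on it.

Das, Lee and Sinha [1] estimate the intensity of each of $N$ products from $m$ sampled observations and insert the estimate into least squares. In the notation of Section 4, their main result [1, Theorem 6.2] bounds the bias by $\beta_2/(m-1)$. It also bounds the increase in their per-product variance formula, relative to full knowledge of the intensities, by

$$\frac1m\Big[\Big(\beta_1+\frac{\beta_2}{2}\Big)^2+\frac{\beta_2^2}{4}\Big].\tag{1}$$

The bias does not shrink with $N$, so for fixed $m$ the mean squared error does not tend to zero. The result also leaves open how much precision $mN$ inspections can buy. This paper makes the following contributions.

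**1)** We reduce the bias to exactly zero for every $N$ and every budget $m>0$. The noise may be non-Gaussian and heterogeneous.

**2)** We identify the optimal variance $V(m)/N$. No unbiased method, however adaptive, does better at any $N$. One method attains it as $N\to\infty$ without knowing the data distribution (Theorem 6.3).

**3)** For Gaussian noise we show that $V(m)=V_0+\kappa_{\rm ad}/m+o(1/m)$, where $V_0$ is the full-knowledge variance and $\kappa_{\rm ad}$ is explicit. A two-stage rule attains this constant. No estimator based on the sampling scheme of [1] can match it (Theorems 6.2 and 6.4).

## 2 Related Works

The closest work is [1], whose model we use. It builds on trigger analysis [2] and covariate adjustment [3]. Mean-zero correction terms for experiments with partly observed triggers appear in [4].

Moment corrections for a noisy regressor are classical [5]. Battaglia et al. [6] analyze and correct the bias caused by a binomially sampled regressor. Chen, Gu and Kwon [7] show that the classical correction is efficient in a model with Gaussian measurement error. These works take the number of measurements as given. Theorem 6.4b limits every such correction under the scheme of [1], and Theorem 6.2 goes below that limit.

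Allocating effort in proportion to a standard deviation goes back to Neyman [8]. Versions based on influence functions are used in two-phase sampling [9] and active inference [10, 11], and sequential allocation is used in nested simulation [12]. Armstrong [13] proves efficiency bounds over adaptive designs in which sampling a unit reveals its outcome. Here no finite number of inspections reveals the intensity, so the stopping rule within each product must be optimized too.

Several of our tools are borrowed. These are sample splitting for unbiasedness [14], second-order bias correction [15], inverse-probability augmentation [16], duality for locally best unbiased estimates [17], and the sequential and Bayesian information inequalities [18, 19]. To our knowledge, the optimum $V(m)$, its attainment with zero bias, and the sharp constant are new.

## 3 System overview

Product $i$ has an assignment $T_i\in\{0,1\}$, an average customer response $y_i$ and a trigger intensity $r_i\in[0,1]$. The pair $W_i=(T_i,y_i)$ is free to observe.

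An *inspection* of product $i$ reveals the next term of a sequence $\xi_{i1},\xi_{i2},\dots$ of trigger statuses. Given $(W_i,r_i)$, these are independent Bernoulli$(r_i)$ variables. This describes sampling with replacement and is the model behind [1, Lemma 6.1].

A *method with budget $m$* sees $W_1,\dots,W_N$, makes at most $mN$ inspections, and reports an estimate $\hat\rho$. Each choice may depend on everything seen so far and on independent randomization. It uses no other data. The scheme of [1], with exactly $m$ inspections per product, is called *independent sampling*.

## 4 Customer response model

Products are i.i.d., and $T$ is a fair coin independent of $r$. With $x=(1,r,Tr)^\top$ and $\beta=(\beta_0,\beta_1,\beta_2)^\top$,

$$y=x^\top\beta+\eta,\qquad E[\eta\mid T,r]=0,\qquad E[y^4]<\infty.$$

Let $\mathcal M$ be the set of all such laws. A method is *unbiased* if its expectation exists and equals the average treatment effect $\rho=\beta_2E[r]$ under every law in $\mathcal M$. Variances are evaluated at a fixed $P\in\mathcal M$ with $\operatorname{Var}(r)>0$ and $E[\eta^2]>0$.

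| Symbol | Definition |
|---|---|
| $Z$, $w$ | $2T-1$, $\;r(1-r)$ |
| $\mu$, $s$, $v$ | $E[r]$, $\;E[r^2]$, $\;s-\mu^2$ |
| $\alpha$, $\bar\beta$, $\sigma^2$ | $\mu/s$, $\;\beta_1+\beta_2/2$, $\;E[\eta^2]$ |
| $\Sigma$ | $E[xx^\top]$, with determinant $sv/4>0$ |
| $\tilde O(\cdot)$ | a bound up to powers of $\log N$ and constants depending on $P$ and $m$ |

## 5 Proposed evaluation methods

### 5.1 Baseline evaluation: no knowledge of trigger intensity

Since $E[2Zy]=\rho$, the average of $2Z_iy_i$ is unbiased and needs no inspections. Its variance can be reduced by adding terms of mean zero. Define

$$\mathcal A=\{\,2Zy+Zc(r)+g(T,r)(y-x^\top\beta)\;:\;c,g\text{ polynomials in }r,\ E[gx]=0\,\}.$$

Every member of $\mathcal A$ has mean $\rho$. The condition $E[gx]=0$ keeps that mean unchanged when $\beta$ is replaced by another value.

### 5.2 Evaluation: full knowledge of trigger intensity

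Taking $g=2Z(\alpha r-1)$ and $c=-2(\beta_0+\bar\beta r)$ gives the member

$$f_0=2\alpha Zr\eta+\beta_2r=Ar+Br^2,$$

where

$$A=2\alpha Z(y-\beta_0)+\beta_2,\qquad B=-2\alpha Z(\beta_1+\beta_2T).$$

The function $f_0-\rho$ is the influence function of the full-knowledge least-squares estimate of [1]. Its variance is

$$V_0=4\alpha^2E[r^2\eta^2]+\beta_2^2v.$$

For homogeneous noise the first term is the formula $4\sigma^2\mu^2/s$ of [1]. The second accounts for estimating $\mu$.

The cost of not knowing $r$ is governed by the slope of $f_0$ in $r$. Put

$$D=A+2Br=2\alpha Z(\eta-\bar\beta r)+\beta_2(1-\alpha r),\qquad d=|D|\sqrt w,\qquad H=|A|+2|B|,$$

$$\kappa_{\rm ind}=E[d^2],\qquad \kappa_{\rm ad}=(E[d])^2.$$

### 5.3 Evaluation: partial knowledge of trigger intensity

A *plan* treats one product. It sees $W$, inspects until a possibly randomized stopping time $\tau$, and outputs a number $\phi$. We require $\tau$ to be bounded by a constant, the *depth* of the plan. The *cost* of the plan is $E[\tau]$. It is *exact for $f$* if $E[\phi\mid W,r]=f(W,r)$ for all values of $(W,r)$.

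For example, let $f$ be a polynomial in $r$ of degree at most $L$, with coefficients depending on $W$. Inspect $L$ observations, count $K$ triggers, and replace each $r^j$ by $\binom Kj/\binom Lj\in[0,1]$. Call the result $f^{[L]}$. It is the unique function of $(W,K)$ that is exact for $f$.

The members of $\mathcal A$ involve unknown parameters. The following construction estimates them without creating bias.

**Blocks.** Let $k=\lceil N^{2/3}\rceil$. Set aside two pilot blocks and four correction blocks of $k$ products each. Inspect each of these products a predetermined number $L_0\ge2$ of times, with $L_0=\tilde O(1)$. If $6k\ge N$ or $6kL_0>mN$, report the baseline estimate instead.

**Pilot.** From the first pilot block form unbiased averages $\tilde\Sigma$ and $\tilde u$ for $\Sigma$ and $E[xy]$. Put

$$\tilde\Delta=\max\{\det\tilde\Sigma,\,1/\log N\},\qquad \tilde\alpha=\tilde\Sigma_{12}/\max\{\tilde\Sigma_{22},\,1/\log N\}.$$

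Let $\tilde\beta$ be $\operatorname{adj}(\tilde\Sigma)\tilde u/\tilde\Delta$ with its coordinates clipped at $\pm\log N$, and let $e=y-x^\top\tilde\beta$. Using the data $\mathcal P$ of both pilot blocks, choose polynomials $c,g$ and a plan $(\tau,\phi)$ that is exact for $2Zy+Zc+ge$. We impose two conditions on this choice.

- **(C1)** For all data, $\deg g<L_0$, the coefficients of $g$ have absolute sum $\tilde O(1)$, $|\phi|\le\tilde O(1)(1+|y|)$, and $\tau\le L_1$ for a predetermined $L_1=o(N)$.
- **(C2)** The $L^4$ norm of $E[gx\mid\mathcal P]$ is $\tilde O(k^{-1/2})$, and $E[\tau\mid\mathcal P]\le m+o_P(1)$.

**Correction.** Consider the $4\times4$ matrix

$$\Gamma=E\left[\begin{pmatrix}x\\ g\end{pmatrix}\begin{pmatrix}x^\top& e\end{pmatrix}\,\middle|\,\mathcal P\right].$$

The quantities being averaged have degree at most $L_0$ in $r$. Estimate column $j$ by an unbiased average over correction block $j$. Call the resulting matrix $\hat\Gamma$, and put $R=\det\hat\Gamma/\tilde\Delta-\hat\Gamma_{44}$.

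**Estimate.** Process the other $N'=N-6k$ products in order. If at least $L_1$ inspections remain, set $I_i=1$ and run the plan. Otherwise set $I_i=0$. Report

$$\hat\rho=\frac1{N'}\sum_i\big[I_i(\phi_i+R)+(1-I_i)\,2Z_iy_i\big].\tag{2}$$

**Theorem 5.1.** *The method (2) has budget $m$.*

*a) Under (C1), it is unbiased for every $N$.*

*b) Under (C1) and (C2), $\limsup_N N\operatorname{Var}(\hat\rho)\le\limsup_N E[\operatorname{Var}(\phi\mid\mathcal P)]$.*

*Proof.* See Appendix A.

## 6 Trigger intensity estimation methods

### 6.1 Independent sampling

Let $\tilde f_0$ be $f_0$ with $(\tilde\alpha,\tilde\beta)$ in place of $(\alpha,\beta)$. Use (2) with $\phi=\tilde f_0^{[m]}$ and $L_0=L_1=m$.

**Theorem 6.1.** *For every integer $m\ge2$,*

*a) this method is unbiased for every $N$;*

*b) its variance satisfies*

$$\limsup_N N\operatorname{Var}(\hat\rho)\le V_0+\frac{\kappa_{\rm ind}}m+\frac{2E[B^2w^2]}{m(m-1)}.$$

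*Proof.* See Appendix B.

### 6.2 Adaptive sampling

An inspection is worth more on a product with large $d$. Let $m\ge27$ and $\ell=\lceil m^{2/3}\rceil$, and use the following two stages.

1. Inspect $\ell$ observations and let $\hat r$ be the fraction of triggers. Compute
$$\hat d=|A+2B\hat r|\sqrt{\hat r(1-\hat r)}+H/\sqrt\ell.$$
2. Inspect $M=2+\lceil\lambda\hat d\,\rceil$ new observations, where $\lambda=(m-\ell-3)/E[\hat d]$. Output $f_0^{[M]}$, computed from the new observations only.

To use this in (2), replace $(\alpha,\beta)$ by $(\tilde\alpha,\tilde\beta)$. Replace $E[\hat d]$ by its average over the second pilot block, taking $\lambda=0$ if that average is zero. Cap $M$ at $2+\lceil\sqrt N\rceil$, and take $L_0=\ell$ and $L_1=\ell+2+\lceil\sqrt N\rceil$.

**Theorem 6.2.** *For every $m\ge27$,*

*a) this method is unbiased for every $N$;*

*b) its variance satisfies*

$$\limsup_N N\operatorname{Var}(\hat\rho)\le V_0+\frac{\kappa_{\rm ad}}m+\frac{13\,(E[H])^2}{m^{4/3}}.$$

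*Proof.* See Appendix B.

### 6.3 Optimal sampling

Our main theorem reduces the optimization over all methods for $N$ products to an optimization for a single product. Define

$$V(m)=\inf\{\operatorname{Var}(\phi):(\tau,\phi)\text{ is exact for some }f\in\mathcal A,\ E[\tau]\le m\}.$$

**Theorem 6.3.** *Let $m>0$.*

*a) For every $N$, every unbiased method with budget $m$ satisfies $N\operatorname{Var}(\hat\rho)\ge V(m)$.*

*b) There is a method with budget $m$, not depending on $P$, that is unbiased for every $N$ and satisfies $N\operatorname{Var}(\hat\rho)\to V(m)$ at every $P\in\mathcal M$ with $v>0$ and $\sigma^2>0$.*

*Proof.* See Appendix C.

The next result also covers biased methods. It assumes the following.

**(G)** The noise $\eta$ is $\mathcal N(0,\sigma^2)$ and independent of $(T,r)$. On $(0,1)$ the law of $r$ has a continuously differentiable density. Atoms at $0$ and $1$ are allowed.

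For small $|\theta|$, obtain $P_\theta$ from $P$ by multiplying the law of $r$ by $1+\theta\beta_2(r-\mu)$ and adding $2\theta\alpha\sigma^2(0,-1,2)^\top$ to $\beta$. The noise law is unchanged. Write $\rho_\theta$ for the treatment effect. The *local risk* of a sequence of methods is

$$\mathcal R=\lim_{a\to\infty}\ \liminf_{N\to\infty}\ \sup_{|\theta|\le a/\sqrt N}N\,E_\theta[(\hat\rho-\rho_\theta)^2].$$

**Theorem 6.4.** *Assume (G), and let $\varepsilon>0$. For all $m\ge m_0(P,\varepsilon)$,*

*a) every sequence of methods with budget $m$ has $\mathcal R\ge V_0+(\kappa_{\rm ad}-\varepsilon)/m$;*

*b) every sequence of methods using independent sampling has $\mathcal R\ge V_0+(\kappa_{\rm ind}-\varepsilon)/m$.*

*For unbiased methods, the same bounds hold for $N\operatorname{Var}(\hat\rho)$ at every $N$.*

*Proof.* See Appendix D.

The estimates in Appendices A and B are uniform over $P_\theta$ for small $|\theta|$, and the resulting bounds are continuous in $\theta$. Thus Theorems 6.1b and 6.2b also bound $\mathcal R$, and both constants in Theorem 6.4 are sharp.

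**Corollary 6.5.** *Under (G), $V(m)=V_0+\kappa_{\rm ad}/m+o(1/m)$ as $m\to\infty$.*

*Proof.* For the upper bound, apply Theorem 6.3a to the method of Theorem 6.2. For the lower bound, apply Theorem 6.4a to the method of Theorem 6.3b. ∎

## 7 Comparison with earlier methods

### 7.1 Bias and variance

By [1, Theorem 5.4 and Lemma 6.1], the estimate of [1] has large-sample bias

$$-\beta_2\,\frac{\mu(\mu-s)}{(m-1)s+\mu}.$$

Whenever this is nonzero, its mean squared error stays bounded away from zero. Ours is $(V(m)+o(1))/N$.

For the variance, put $\omega=\mu^2/s<1$. Since $w\le1/4$,

$$\kappa_{\rm ad}\le\kappa_{\rm ind}\le\tfrac14E[D^2]=\omega\bar\beta^2+(1-\omega)\frac{\beta_2^2}4+\alpha^2\sigma^2.$$

The first two terms improve on the bracket in (1). The noise term has no counterpart in (1), because the estimate of [1] lowers its variance by shrinking toward zero. An unbiased method cannot avoid such a term. At $\beta_1=\beta_2=0$ the bound (1) vanishes, whereas Theorem 6.4 forces a positive excess whenever $P(0<r<1)>0$.

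### 7.2 Gain from adaptive sampling

We have $\kappa_{\rm ind}-\kappa_{\rm ad}=\operatorname{Var}(d)$, which is positive under (G) whenever $P(0<r<1)>0$. In that case, for large $m$, Theorem 6.2 beats every estimator based on independent sampling, including the moment corrections of [5–7].

As an example, let $\beta_1=\beta_2=0$. Let $r$ be uniform on $(0,1)$ with probability $q$, and zero otherwise. Then $D=3Z\eta$, and

$$V_0=3q\sigma^2,\qquad \kappa_{\rm ind}=\tfrac32q\sigma^2,\qquad \kappa_{\rm ad}=\tfrac{9\pi}{32}q^2\sigma^2.$$

To leading order in $1/m$, independent sampling needs $16/(3\pi q)$ times as many inspections for the same precision. This factor is about $1.7$ at $q=1$ and $17$ at $q=0.1$, and it is unbounded as $q\to0$.

## 8 Conclusion

Sampling trigger observations need not introduce any bias. For every budget we identified and attained the optimal variance of unbiased evaluation, and for Gaussian noise we found its sharp $1/m$ term.

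Unbiasedness holds at every $N$, but the variance upper bounds are limits as $N\to\infty$, and we have not tuned or tested the methods at practical sample sizes. The method of Theorem 6.3b searches a growing list of plans, while that of Theorem 6.2 is explicit. Against biased methods we prove optimality only through order $1/m$.

## Appendix A. Proof of Theorem 5.1

The budget holds by construction.

### A.1 Part a

Since $e=x^\top(\beta-\tilde\beta)+\eta$, the last column of $\Gamma$ is a linear combination of the first three. Hence $\det\Gamma=0$. Given $\mathcal P$, the columns of $\hat\Gamma$ are independent and unbiased, so multilinearity gives $E[\det\hat\Gamma\mid\mathcal P]=0$. Together with exactness of the plan, this yields

$$E[R\mid\mathcal P]=-\Gamma_{44},\qquad E[\phi\mid\mathcal P]=\rho+\Gamma_{44}.$$

Let $\bar I$ be the average of the $I_i$. Then

$$\hat\rho-\rho=\frac1{N'}\sum_i\big[I_i(\phi_i-\rho-\Gamma_{44})+(1-I_i)(2Z_iy_i-\rho)\big]+\bar I\,(R+\Gamma_{44}).\tag{3}$$

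Each $I_i$ is determined by $\mathcal P$ and the earlier terms' products, so the summands are martingale differences. The correction blocks use a fixed number of inspections, so they do not affect the $I_i$. The last term therefore has mean zero given $\mathcal P$ and the $N'$ main products. All terms are integrable by (C1), and so $E[\hat\rho]=\rho$. ∎

### A.2 Part b

An average of $k$ i.i.d. centered variables has $L^4$ norm at most a constant times $k^{-1/2}$ times the $L^4$ norm of one term. Hence $(\tilde\Sigma,\tilde u)$ lies in a fixed small ball around its mean, except with probability $O(k^{-2})$. On this ball, for large $N$, no truncation is active and the pilot estimates are Lipschitz functions of $(\tilde\Sigma,\tilde u)$. Off the ball they are $\tilde O(1)$. It follows that

$$\tilde\beta-\beta,\quad\tilde\alpha-\alpha,\quad\tilde\Delta-\det\Sigma,\quad\operatorname{adj}(\tilde\Sigma)/\tilde\Delta-\Sigma^{-1}\quad\text{have }L^4\text{ norm }\tilde O(k^{-1/2}).\tag{4}$$

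Write $\hat\Gamma=\begin{pmatrix}\hat\Sigma&\hat u\\ \hat p^\top&\hat\Gamma_{44}\end{pmatrix}$. Expanding the determinant gives

$$R=\tilde\Delta^{-1}\big[(\det\hat\Sigma-\tilde\Delta)\,\hat\Gamma_{44}-\hat p^\top\operatorname{adj}(\hat\Sigma)\,\hat u\big].$$

The entries of $\hat\Sigma$ lie in $[0,1]$. The conditional means of $\hat p$, $\hat u$ and $\hat\Gamma_{44}$ are

$$E[gx\mid\mathcal P],\qquad \Sigma(\beta-\tilde\beta),\qquad E[gx\mid\mathcal P]^\top(\beta-\tilde\beta).$$

By (C1), (C2) and (4), each of $\hat p$, $\hat u$, $\hat\Gamma_{44}$ and $\det\hat\Sigma-\tilde\Delta$ has $L^4$ norm $\tilde O(k^{-1/2})$. Thus $E[R^2]=\tilde O(k^{-2})=o(1/N)$.

Fix $\varepsilon>0$. Given $\mathcal P$, the cost of running the plan on the first $(1-\varepsilon)N'$ main products has mean at most $(1-\varepsilon)N(m+o_P(1))$. Its variance is at most $NL_1E[\tau\mid\mathcal P]=o_P(N^2)$. Since $6kL_0+L_1=o(N)$, Chebyshev's inequality shows that all these products have $I_i=1$ with probability tending to one. Hence $E[1-\bar I]\to0$.

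The terms of (3) are uncorrelated, so

$$N'\operatorname{Var}(\hat\rho)\le E[\operatorname{Var}(\phi\mid\mathcal P)]+E[1-\bar I]\operatorname{Var}(2Zy)+N'E[R^2].$$

The last two terms tend to zero, and $N'/N\to1$. ∎

## Appendix B. Proofs of Theorems 6.1 and 6.2

Both plans are exact for $\tilde f_0$. This function has the form required in Section 5.3, with $g=2Z(\tilde\alpha r-1)$. Condition (C1) holds, which proves part a of both theorems. Moreover $E[gx\mid\mathcal P]=(0,0,\tilde\alpha s-\mu)^\top$, so (4) gives the first half of (C2).

With $M\ge2$ new statuses,

$$f_0^{[M]}-f_0=\frac DM\sum_j(\xi_j-r)+B\binom M2^{-1}\sum_{i<j}(\xi_i-r)(\xi_j-r).$$

The two sums are conditionally uncorrelated, so

$$\operatorname{Var}(f_0^{[M]}\mid W,r,M)=\frac{d^2}M+\frac{2B^2w^2}{M(M-1)}.\tag{5}$$

This identity holds for any coefficients $A(W)$ and $B(W)$.

### B.1 Theorem 6.1: part b

Here $\tau=m$, so (C2) holds. By (5), $\operatorname{Var}(\phi\mid\mathcal P)$ is a polynomial in $(\tilde\alpha,\tilde\beta)$ whose value at $(\alpha,\beta)$ is the stated bound. Its expectation converges to that value, by (4) and the logarithmic bounds on the pilot estimates. Apply Theorem 5.1b. ∎

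### B.2 Theorem 6.2: part b

First consider the two-stage rule without the cap, for arbitrary coefficients $A(W),B(W)$ with $h=E[H]\in(0,\infty)$. Products with $H=0$ contribute nothing to (5).

Put $m'=m-\ell-3$. Since $m\ge27$, we have $\ell+3\le\frac{13}9m^{2/3}$ and $m'\ge m/2$. The cost is at most $\ell+3+\lambda E[\hat d]=m$.

Condition on $(W,r)$, and let $\hat w=\hat r(1-\hat r)$. Then $\|\hat r-r\|_2\le1/(2\sqrt\ell)$. For $w>0$,

$$E\big[(\sqrt{\hat w}-\sqrt w)^2\big]\le\frac{E[(\hat w-w)^2]}w\le\frac{E[(\hat r-r)^2]}w=\frac1\ell,$$

and for $w=0$ the left side is zero. Also

$$|\hat d-d|\le H\big(|\hat r-r|/2+|\sqrt{\hat w}-\sqrt w|+1/\sqrt\ell\big).$$

Hence $\|\hat d-d\|_2\le\frac94H/\sqrt\ell$. Since $\hat d\ge H/\sqrt\ell$,

$$E\big[(\hat d-d)^2/\hat d\;\big|\;W,r\big]\le6H/\sqrt\ell.$$

Now use the identity $d^2/\hat d=2d-\hat d+(\hat d-d)^2/\hat d$, together with $M\ge\lambda\hat d$, $E[\hat d]\le h$ and $E[d]\le h/2$:

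$$E\Big[\frac{d^2}M\Big]\le\frac{E[\hat d]}{m'}\Big(2E[d]-E[\hat d]+\frac{6h}{\sqrt\ell}\Big)\le\frac{(E[d])^2+6h^2/\sqrt\ell}{m'}\le\frac{(E[d])^2}m+\Big(\frac{13}{18}+12\Big)\frac{h^2}{m^{4/3}}.$$

For the second term of (5), use $M-1\ge\lambda H/\sqrt\ell$, $|B|\le H/2$ and $w\le1/4$:

$$\frac{2B^2w^2}{M(M-1)}\le\frac\ell{32\lambda^2}\le\frac{\ell h^2}{8m^2}\le\frac{5}{36}\,\frac{h^2}{m^{4/3}}.$$

The constants add up to less than $13$.

We now insert the pilot estimates. At the true parameters $E[H]>0$, since $A=0$ almost surely would force $\eta=0$. Except with probability $\tilde O(k^{-1/2})$, both $(\tilde\alpha,\tilde\beta)$ and the pilot average of $\hat d$ are within $k^{-1/4}$ of their targets.

On this event $\lambda$ is correct up to a factor $1+o(1)$, which gives the second half of (C2). The bounds above change by $o(1)$, because $\operatorname{Var}(f_0)$, $E[d]$ and $E[H]$ are continuous in the parameters used to form $A$ and $B$. The cap adds $\tilde O(N^{-1/2})$ to the mean of (5).

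Off this event, $\operatorname{Var}(\phi\mid\mathcal P)=\tilde O(1)$, which contributes $o(1)$ in expectation. Apply Theorem 5.1b. ∎

## Appendix C. Proof of Theorem 6.3

### C.1 Preliminaries

**Continuity.** Choose between two plans by an independent coin. This averages their costs and their targets in $\mathcal A$. It also averages their variances, because both outputs have mean $\rho$. So $V$ is convex. It is finite, since $\tau=0$, $\phi=2Zy$ is allowed, and hence it is continuous on $(0,\infty)$.

**Standard form.** Given $W$ and the string of statuses at which a plan stops, average its output over its randomization. This preserves conditional means given $W$ and the statuses, and does not increase the variance. A plan of depth $L$ is then described by finitely many functions of $W$: a stopping probability and an output for each string of length at most $L$.

**Repair.** Let $(\tau,\chi)$ be a plan of depth $L$ in standard form. Let $K$ count the triggers among the first $L$ statuses, and put $\bar\chi=E[\chi\mid W,K]$. This is a known function, because given $K$ the order of those statuses is uniform under every law.

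Let $f$ have degree at most $L$, and let $\delta\in(0,1)$. With independent probability $\delta$, complete all $L$ inspections and add $(f^{[L]}-\bar\chi)/\delta$ to the output. The new plan, with output $\phi$, is exact for $f$. Its cost is at most $E[\tau]+\delta L$, and

$$\|\phi-\chi\|_2=\delta^{-1/2}\|f^{[L]}-\bar\chi\|_2.\tag{6}$$

Write $\mathcal F_\tau$ for what a plan has seen when it stops, and $\mathcal D$ for everything a method has seen. Both include the randomization.

**Lemma C.1.** *Fix a law and a method with budget $m$. There is a one-product stopping time $\tau\le mN$ with $E[\tau]\le m$ such that every centered square-integrable function $S$ of a product's variables satisfies*

$$E\Big[\Big(E\Big[\sum_iS_i\,\Big|\,\mathcal D\Big]\Big)^2\Big]=N\,E\big[(E[S\mid\mathcal F_\tau])^2\big].$$

*Under independent sampling, $\tau=m$.*

*Proof.* Fix the randomization and all the $W_i$. A given record of inspections occurs exactly when each product's status sequence begins with the string recorded for it. This is a product event. So the products are independent given $\mathcal D$, and the conditional law of product $i$ depends only on $W_i$ and its own string. By the law of total variance, the left side equals

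$$N\,E[S^2]-\sum_iE[\operatorname{Var}(S_i\mid\mathcal D)]=\sum_iE\big[(E[S_i\mid\mathcal D])^2\big].$$

Regard all other products as part of the randomization. The number of inspections of product $i$ is then a stopping time for that product, and conditioning at this stopping time gives the same conditional law as conditioning on $\mathcal D$. Choose $i$ uniformly at random to obtain $\tau$. ∎

### C.2 Part a

We may assume that the variance is finite. Let $L=\lceil mN\rceil$, and let $K_i$ count the triggers among the first $L$ statuses of product $i$. Define

$$F^\circ(W,K)=\sum_iE[\hat\rho-\rho\mid W_i=W,\ K_i=K],$$

where the other products are drawn from $P$.

This is finite at every argument. Indeed, each value of $W$, paired with $r=1/2$, is an atom of some $Q\in\mathcal M$ with the same $\beta$ as $P$, and $\hat\rho$ is integrable under $(P+Q)/2\in\mathcal M$. So $F(W,r)=E[F^\circ\mid W,r]$ is a polynomial in $r$ of degree at most $L$, and $F^{[L]}=F^\circ$.

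**Step 1: $F+\rho\in\mathcal A$.** Put $\Phi=F+\rho-2Zy$. Suppose that $(1-\theta)P+\theta Q\in\mathcal M$ for all $\theta\in[0,1]$. Under this law, $E[\hat\rho]$ is a polynomial in $\theta$ with derivative $E_Q[F]$ at zero. By unbiasedness it equals $(1-\theta)\rho+\theta E_Q[2Zy]$. Hence $E_Q[\Phi]=0$. We apply this to three kinds of $Q$.

- Let $Q$ have a fixed intensity $r$, the same $\beta$, and no noise. Then the values of $\Phi$ at $\eta=0$ in the two arms are opposite. Write them as $Zc(r)$.
- Add to one arm a mean-zero noise with two values, one positive and one negative. Then $(\Phi-Zc)/\eta$ agrees at the two values. Hence $\Phi=Zc(r)+g(T,r)\eta$ everywhere. Both $g=\Phi|_{y=1}-\Phi|_{y=0}$ and $Zc=\Phi|_{y=0}+g\,x^\top\beta$ are polynomials in $r$.
- Let $(T,r)$ have its law under $P$, and let $y=x^\top(\beta+\gamma)$. The mixture lies in $\mathcal M$, with coefficient $\beta+\theta\gamma$. So $E[gx]^\top\gamma=0$ for every $\gamma$, and $E[gx]=0$.

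**Step 2: a plan for $F$.** For a square-integrable function $u$ of $(W,K)$, define

$$C(u)=\inf\{E[\phi^2]:\tau\le L,\ E[\tau]\le m,\ E[\phi\mid W,K]=u\text{ a.s.}\}.$$

Choosing between plans by a coin shows that $C$ is convex. Inspecting fully with probability $m/L$ and weighting by $L/m$ shows that $C(u)\le(L/m)\|u\|_2^2$. Thus $C$ is continuous on $L^2$. Its conjugate is

$$\mathcal I(S)=\sup_u\{2E[uS]-C(u)\}=\sup_{\tau,\phi}\{2E[\phi S]-E[\phi^2]\}=\sup_\tau E\big[(E[S\mid\mathcal F_\tau])^2\big],$$

where $\tau\le L$ and $E[\tau]\le m$. A continuous convex function equals its biconjugate (the Fenchel–Moreau theorem), so

$$C(F^\circ)=\sup_S\{2E[F^\circ S]-\mathcal I(S)\}.$$

Since $E[F^\circ]=0$ and centering $S$ does not increase $\mathcal I(S)$, we may take $S$ centered. By Cauchy–Schwarz and Lemma C.1,

$$E[F^\circ S]=E\Big[(\hat\rho-\rho)\sum_iS_i\Big]\le\sqrt{N\operatorname{Var}(\hat\rho)\,\mathcal I(S)}.$$

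Therefore $C(F^\circ)\le N\operatorname{Var}(\hat\rho)$.

**Step 3: exactness everywhere.** Take a plan within $\varepsilon$ of $C(F^\circ)$. Put it in standard form, setting any undefined outputs to zero, which affects only a null set. Add $\rho$ to its output and repair it for $F+\rho$. The right side of (6) is zero, so

$$V(m+\delta L)\le N\operatorname{Var}(\hat\rho)+\varepsilon.$$

Let $\delta$ and $\varepsilon$ tend to zero, and use the continuity of $V$. ∎

### C.3 Part b

A *candidate* consists of the following:

- a depth $L\ge2$ and a rational $\delta\in(0,1)$;
- polynomials $c(r)$ and $g_0(T,r)$ with rational coefficients and degree less than $L$;
- a standard-form plan $(\tau,\chi)$ of depth $L$ whose defining functions are, in each arm, rational-valued step functions of $y$ with finitely many rational breakpoints.

There are countably many candidates. For $b,\gamma\in\mathbb R^3$, repair the candidate's plan for

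$$2Zy+Zc+(g_0-x^\top\gamma)(y-x^\top b).\tag{7}$$

The cost does not depend on $(b,\gamma)$, and the variance is a polynomial in $(b,\gamma)$. Call its value at $b=\beta$, $\gamma=\Sigma^{-1}E[xg_0]$ the *ideal variance*. At these values (7) belongs to $\mathcal A$.

**Step 1: some candidate has cost below $m$ and ideal variance below $V(m)+\varepsilon$.** By continuity of $V$, there is a plan of cost $m_1<m$ and variance below $V(m)+\varepsilon$ that is exact for some $f\in\mathcal A$. Put it in standard form, with a depth $L\ge2$ exceeding the degrees of its $c$ and $g$. By uniqueness, its conditional mean given $(W,K)$ is $f^{[L]}$. Fix a rational $\delta\in(0,1)$ with $m_1+\delta L<m$.

Truncate the outputs at a high level. Then approximate the finitely many bounded defining functions in $L^1$ by rational step functions obeying the same bounds. In this way the cost and the second moment approach those of the original plan, and $\bar\chi\to f^{[L]}$ in $L^2$.

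Also approximate the coefficients of $c$ and $g$ by rationals. Since $E[gx]=0$, the coefficients of (7) at the ideal values converge to those of $f$ in $L^2$. By (6), the effect of the repair tends to zero in $L^2$. The repaired output has mean $\rho$, so the claim follows.

**Step 2: the pilot selects a good candidate.** Fix an enumeration of the candidates. Among the first $\log N$, keep those for which $L$, $1/\delta$, $\sup|\chi|$ and the absolute coefficient sums of $c$ and $g_0$ are at most $\log N$. Also keep the plan $\tau=0$, $\phi=2Zy$, with $c=g=0$. Take $L_0=L_1=\max\{2,\lceil\log N\rceil\}$.

For each kept candidate, set $b=\tilde\beta$. Let $\gamma$ be $\operatorname{adj}(\tilde\Sigma)/\tilde\Delta$ times the unbiased average for $E[xg_0]$ from the first pilot block. By (4), its error has $L^4$ norm $\tilde O(k^{-1/2})$. The same holds for the largest error among the $O(\log N)$ candidates. Thus (C1) and the first half of (C2) hold for $g=g_0-x^\top\gamma$, whichever candidate is chosen.

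On the second pilot block, average the conditional expectations of $\tau$, $\phi$ and $\phi^2$ given $(W,K)$, for every kept candidate. These are known functions bounded by $\tilde O(1)(1+y^2)$. By Chebyshev's inequality and a union bound, all costs and variances are estimated to within $\tilde O(k^{-1/4})$, except with probability $\tilde O(k^{-1/2})$. Select the smallest estimated variance among the candidates with estimated cost at most $m$. This gives the second half of (C2).

For large $N$ the candidate from Step 1 is kept. Outside the exceptional event it is eligible for selection, and by (4) its expected conditional variance converges to its ideal variance. The exceptional event contributes $o(1)$, since every kept candidate has conditional variance $\tilde O(1)$. Hence

$$\limsup_NE[\operatorname{Var}(\phi\mid\mathcal P)]\le V(m)+\varepsilon.$$

The method does not depend on $\varepsilon$ or on $P$. By Theorem 5.1 it is unbiased and satisfies $\limsup_NN\operatorname{Var}(\hat\rho)\le V(m)$. Part a gives the matching lower limit. ∎

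## Appendix D. Proof of Theorem 6.4

Let $S_\theta(T,y,r)$ be the score of $P_\theta$. Direct differentiation gives

$$S_0=2\alpha Zr\eta+\beta_2(r-\mu)=f_0-\rho,\qquad\partial_rS_0=D,\qquad E[S_0^2]=V_0,$$

where $\partial_r$ holds $(T,y)$ fixed. Also $\rho_\theta=(\beta_2+4\theta\alpha\sigma^2)(\mu+\theta\beta_2v)$, whose derivative at zero is $V_0$.

The inspection choices do not involve $\theta$, so the score of the observed data is $E_\theta[\sum_iS_{\theta,i}\mid\mathcal D]$. By Lemma C.1, their Fisher information satisfies

$$I_N(\theta)/N=E_\theta[S_\theta^2]-E_\theta[(S_\theta-\hat S)^2],\qquad\hat S=E_\theta[S_\theta\mid\mathcal F_\tau],\tag{8}$$

for a bounded stopping time with $E_\theta[\tau]\le m$.

**Step 1: information lost by sampling.** Let $p_\theta(t,y,r)$ be the density of $(T,y,r)$ on $0<r<1$. The open set where it is positive does not depend on $\theta$. Let $z(t,y,r)$ be smooth with compact support in that set, and put $\zeta=z\sqrt w$. Define

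$$J=\frac{\partial_r(\zeta p_\theta)}{p_\theta}+\frac\zeta w\sum_{j\le\tau}(\xi_j-r),$$

with $J=0$ off the support of $z$.

Fix the randomization, $(t,y)$, and a string at which the rule stops. If the string has $K$ triggers, its probability given $r$ is $\mathcal L=r^K(1-r)^{\tau-K}$, and

$$Jp_\theta\mathcal L=\partial_r(\zeta p_\theta\mathcal L).$$

Given the string, $\hat S$ does not depend on $r$. Integrating by parts in $r$ and summing over strings gives

$$E_\theta[J(S_\theta-\hat S)]=-E_\theta[\zeta\,\partial_rS_\theta].$$

Given $(T,y,r)$, the sum in $J$ has mean zero and second moment $w\,E_\theta[\tau\mid T,y,r]$, by Wald's identities. Therefore

$$E_\theta[J^2]=C_\theta+E_\theta[z^2\tau],\qquad C_\theta=E_\theta\big[(\partial_r(\zeta p_\theta)/p_\theta)^2\big]<\infty.$$

For part a, require $|z|\le1$ and put $\nu_\theta=1$. For part b, where $\tau=m$, put $\nu_\theta=E_\theta[z^2]$. In both cases, Cauchy–Schwarz and (8) give

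$$\frac{I_N(\theta)}N\le\bar I(\theta):=E_\theta[S_\theta^2]-\frac{(E_\theta[z\sqrt w\,\partial_rS_\theta])^2}{C_\theta+m\nu_\theta}.$$

The function $\bar I$ is continuous at zero and depends neither on $N$ nor on the method.

**Step 2: choice of $z$.** Smooth compactly supported functions are dense in $L^2$ on the set where $p_0>0$, and $\sqrt w$ vanishes at the atoms $0$ and $1$. For part a, let $z$ approximate $\operatorname{sign}(D)$ there. For part b, let $z$ approximate $D\sqrt w$. Then $(E[z\sqrt wD])^2/\nu_0$ approaches $\kappa_{\rm ad}$ and $\kappa_{\rm ind}$ respectively.

Write $\kappa$ for the relevant constant. Fixing a good enough $z$ and then taking $m$ large gives

$$\bar I(0)=V_0-\Lambda,\qquad \frac{\kappa-\varepsilon}m\le\Lambda<V_0.$$

If $\kappa=0$, use $\bar I(\theta)=E_\theta[S_\theta^2]$ and $\Lambda=0$ instead.

**Step 3: risk bounds.** The likelihood ratio of $P_\theta$ to $P$ is differentiable in $L^2(P)$ at zero. So for an unbiased method of finite variance, the Cramér–Rao inequality gives

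$$N\operatorname{Var}(\hat\rho)\ge\frac{V_0^2}{V_0-\Lambda}\ge V_0+\Lambda.$$

For an arbitrary method, use the van Trees inequality [19]. For the prior $\Pi$ with density $t^{-1}\cos^2(\pi\theta/2t)$ on $[-t,t]$, it states that

$$\int E_\theta[(\hat\rho-\rho_\theta)^2]\,d\Pi\ \ge\ \frac{\big(\int\partial_\theta\rho_\theta\,d\Pi\big)^2}{\int I_N(\theta)\,d\Pi+\pi^2/t^2}.$$

Take $t=a/\sqrt N$, let $N\to\infty$, and then let $a\to\infty$. This gives

$$\mathcal R\ge\frac{V_0^2}{V_0-\Lambda}\ge V_0+\frac{\kappa-\varepsilon}m.\qquad∎$$
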